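\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\myparagraph}[1]{\medskip\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\sv}{\varphi}
\DeclareMathOperator{\dist}{dist}

\title{Private Shapley Values for Exponentially Many Queries:\\
Optimal Core Sets and Adaptive Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shapley value is a standard way to price a data point, but each price depends on everyone else's data. We show that one privacy budget can support exponentially many prices. Suppose that marginal contributions to coalitions of size $k$ are at most $c/k$, so that values in a dataset of $n$ records range over about $\pm c\ln n/n$. We construct an $\epsilon$-differentially private core set of a few synthetic coalitions. From it, anyone can compute the value of every point of a domain $X$ with $|X|\ge n$, with error $\frac cn\big(\ln(\epsilon^{-1}\ln^2|X|)+O(1)\big)$. We prove that this is optimal, including the leading constant. We also give an $(\epsilon,\delta)$-private service in which each query may bring a new point and a new learner, chosen adaptively, and the error is doubly logarithmic in the number of queries. Both results come from a general principle that we prove for private query release, offline and adaptive: the size of the universe can be replaced by the \emph{degree} of the graph along which neighbouring datasets move. The mechanisms do not run in polynomial time.
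\end{abstract}

\section{Introduction}

People and institutions that supply training data increasingly expect to be told what their data is worth. The usual answer is the Shapley value~\cite{shapley,gz,jia}, which treats records as players and averages the marginal contribution of a record over coalitions of all sizes. This answer is computed from the records of other people, and so it can disclose them.

Watson, Andreeva, Yang and Sarkar~\cite{watson} brought differential privacy to this problem. They observed that for a stable learner, one point changes the utility of a coalition of size $k$ by at most $c/k$. They used this to sample coalitions layer by layer, and added Laplace noise to one estimated value. They also described where such a result should lead: to a small saved core set that serves future queries, and to a system in which anyone can have their data evaluated. Ghorbani, Kim and Zou~\cite{gkz} had earlier asked whether distributional Shapley values can be estimated privately.

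Two obstacles stand between a single private value and such a system. The first is scale. The part of a value that depends on other records is at most $c(1+\ln n)/n$, so an error guarantee is informative only if it is much smaller than this. The second is the number of queries. A value has sensitivity of order $c/n$, so separately noised answers carry no information after about $\ln^2 n$ queries.

Private query release~\cite{blr,hr} answers exponentially many averages over \emph{records}, with a sample size that grows with the logarithm of the universe size. A layer of the Shapley value is an average over \emph{coalitions}. Its universe is $X^k$, and the dataset holds only $n/k$ disjoint coalitions. Applied in this way, the best published bounds need $n\gtrsim k^2$ under pure privacy~\cite{fitz} and $n\gtrsim k^{3/2}$ under approximate privacy~\cite{hr,fs}. They miss all layers above $n^{2/3}$, and those layers can carry a third of the range of the value.

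\myparagraph{Our contributions.} Replacing a record changes at most one member of a sampled coalition. The coalition therefore moves along an edge of a graph that has $|X|^k$ vertices but degree below $k|X|$. We prove that only the degree $\Delta$ matters, for every graph and for arbitrary bounded queries. Subsection~\ref{sec:offline} gives a purely private mechanism for a fixed family of queries, with cost proportional to $\ln\Delta$. Subsection~\ref{sec:online} gives an approximately private mechanism for adaptive queries, with cost proportional to $\sqrt{\ln\Delta}$. Up to logarithmic factors in the other parameters, this is the guarantee of private multiplicative weights~\cite{hr} with the degree in place of the universe size.

These mechanisms reach all layers up to $n$ divided by logarithmic factors. In Subsection~\ref{sec:shapley} we use them to build the core set and the service. The core set can be published, and it prices every point for a whole family of learners. It is private for any learner. Its accuracy needs only a second-moment bound on the actual dataset, which is weaker than uniform stability.

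Subsection~\ref{sec:lower} gives lower bounds. In the range stated there, the minimax error of an $\epsilon$-private list of all prices is
\[
\frac cn\Big(\ln\frac{\ln^2|X|}{\epsilon}\pm O(1)\Big).
\]
Approximate privacy can improve the leading term by at most a factor of two. Subsection~\ref{sec:properties} discusses further properties, including a maximum-error bound for every workload under per-attribute privacy. Related work is in Section~\ref{sec:related}. The paper is theoretical, and all proofs are in the appendix.

\section{Preliminaries}

\subsection{The Shapley value}

Records come from a finite domain $X$, and the dataset is $D=(z_1,\dots,z_n)$ with $n\ge2$. A coalition $C$ is a finite multiset of elements of $X$. A utility $v$ is a real function on coalitions that does not otherwise depend on $D$. A typical example is the negative validation loss of the model trained on $C$, averaged over the randomness of training. The marginal contribution of $z$ is $v_z(C)=v(C+z)-v(C)$.

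Let $C_k$ consist of $k$ entries of $D$ drawn without replacement. For a horizon $2\le m\le n$, the \emph{price} of a point $z\in X$ is
\begin{equation}\label{eq:price}
\sv^m(z)=\frac1m\sum_{k=0}^{m-1}\E\,v_z(C_k).
\end{equation}
The $k$th summand is \emph{layer} $k$. The price $\sv_i^m$ of record $i$ is defined by the same formula, with $z=z_i$ and with $C_k$ drawn from the other $n-1$ entries.

Thus $\sv_i^n$ is exactly the Shapley value of record $i$, and $\sv^n(z)$ is the expected Shapley value of $z$ when it replaces a random record. If the records are independent draws from one distribution, the expectation of $\sv^m(z)$ is the distributional Shapley value of~\cite{gkz}.

\begin{definition}[Stability]
A utility is \emph{uniformly $c$-stable} if $|v_z(C)|\le c/|C|$ for all $z$ and all nonempty $C$. A price $\sv^m(z)$ or $\sv^m_i$ is \emph{$c$-stable in mean square} if the coalitions in its definition satisfy $\E\,[v_z(C_k)^2]\le c^2/k^2$ for $1\le k<m$.
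\end{definition}

The first condition is the assumption of~\cite{watson}, and it holds for regularised empirical risk minimisation with convex Lipschitz losses~\cite{be}. It implies the second, which concerns only one point and one dataset.

\subsection{Differential Privacy}

Unless stated otherwise, two datasets are neighbours if they differ in one record.

\begin{definition}[Differential privacy~\cite{dmns,dr}]
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if
$\Pr[\mathcal M(D)\in O]\le e^\epsilon\Pr[\mathcal M(D')\in O]+\delta$
for all neighbours $D,D'$ and all events $O$. When $\delta=0$ it is $\epsilon$-differentially private, or purely private. An interactive mechanism is private if the view of every analyst satisfies this inequality.
\end{definition}

We use three standard facts~\cite{dr}. Post-processing preserves privacy. The parameters of purely private mechanisms add under composition. For datasets that differ in $t$ records, the inequality holds with $(t\epsilon,\,te^{t\epsilon}\delta)$ in place of $(\epsilon,\delta)$.

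Throughout, $\epsilon,\alpha,\beta\in(0,1]$, and $\delta\in(0,1]$ wherever it appears in a bound. We write $\mu(g)$ for the mean of a function $g$ under a distribution $\mu$, and $[x]_b$ for $x$ clipped to $[-b,b]$. Constants hidden in $O(\cdot)$ are absolute.

\begin{table}[h]
\centering
\begin{tabular}{c|l|c|l}
Symbol & Meaning & Symbol & Meaning\\\hline
$X$ & Domain of records & $\Omega,\Delta$ & Graph and degree bound\\
$n,m$ & Data size and horizon & $\nu_D$ & Law of a sample from $D$\\
$v,c$ & Utility and stability constant & $\rho$ & Rate of a sampling scheme\\
$\alpha,\beta$ & Error and failure probability & $M$ & Number of adaptive queries
\end{tabular}
\caption{Notation.}
\end{table}

\section{Algorithms and analysis}

We first isolate the property of random coalitions that we need. We then prove two release theorems from this property alone, and apply them to prices.

\subsection{Samples that move along a graph}

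Let $\Omega$ be a finite connected graph with degrees at most $\Delta$ and shortest-path distance $\dist$. In this subsection and the next two, the datasets may form any finite set with a symmetric neighbour relation.

\begin{definition}[Sampling scheme]
A \emph{sampling scheme of rate $\rho>0$} assigns to each dataset $D$ a distribution $\nu_D$ on $\Omega$. For all neighbours $D,D'$, there must be a coupling $(\omega,\omega')$ of $\nu_D$ and $\nu_{D'}$ with $\E\dist(\omega,\omega')\le\rho$.
\end{definition}

Our main example is the \emph{coalition scheme of order $k$}. Here $\Omega=X^k$, two tuples are adjacent if they differ in one position, and $\nu_D$ lists $k$ entries of $D$ drawn without replacement. Using the same indices in $D$ and $D'$ shows that $\rho=k/n$. We can take $\Delta=n|X|$. The first $k'$ entries of $\omega\sim\nu_D$ form a coalition $\omega_{\le k'}$ with the law of $C_{k'}$.

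Let $\Pi$ be the random walk that moves to each adjacent vertex with probability $1/\Delta$ and otherwise stays where it is. For $\gamma\in(0,1/2]$, we smooth a distribution $\mu$ by
\[
R\mu=(1-\gamma)\sum_{j\ge0}\gamma^j\mu\Pi^j .
\]

\begin{lemma}\label{lem:smooth}
(i) $R\mu\ge(1-\gamma)\mu$ pointwise.
(ii) $R\mu$ is positive, and $\ln R\mu$ is $\ln(\Delta/\gamma)$-Lipschitz on $\Omega$.
(iii) If $\nu$ has rate $\rho$, then $D\mapsto R\nu_D$ has rate $3\rho$.
\end{lemma}

\subsection{Releasing a fixed family of queries}\label{sec:offline}

A multiplicative weights method may need about $\ln|\Omega|$ updates, and paying for each one brings in the universe size. Algorithm~\ref{alg:offline} pays once, for the whole sequence of updates. It scores a sequence by the log-likelihood of the final model. By Lemma~\ref{lem:smooth}, this score has small sensitivity however long the sequence is.

\begin{algorithm}[ht]
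\caption{Likelihood release}\label{alg:offline}
\begin{algorithmic}[1]
\State Input: $D$; a scheme $\nu$ of rate $\rho$; a finite list $\G$ of functions $\Omega\to[-\frac12,\frac12]$; $\epsilon$; $\gamma$
\State Take an alphabet with two letters, $g$ and $-g$, for each $g\in\G$
\State Let $\mu_\emptyset$ be uniform. For a word $y$ and a letter $h$, let $\mu_{yh}=R\Big(\dfrac{(1+h)\,\mu_y}{1+\mu_y(h)}\Big)$
\State $\theta\gets\epsilon/(2\rho\ln(\Delta/\gamma))$
\State Draw a finite word $y$ with probability proportional to $w_D(y)=(4|\G|)^{-|y|}\exp\big(\theta\,\nu_D(\ln\mu_y)\big)$
\State \Return $\mu=\mu_y$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:offline}
Algorithm~\ref{alg:offline} is $\epsilon$-differentially private. With probability at least $1-\beta$, every $g\in\G$ satisfies
\[
|\mu(g)-\nu_D(g)|\le\nu_D(g^2)+\tau,
\qquad\text{where}\quad
\tau=2\gamma+\frac{2\rho}{\epsilon}\ln\frac\Delta\gamma\,\ln\frac{4|\G|}\beta .
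\]
In particular, for any finite family $Q$ of queries $q:\Omega\to[0,1]$, all the means $\nu_D(q)$ can be released within $\alpha$, with the same privacy and confidence, when
\begin{equation}\label{eq:offline}
\frac1\rho\ge\frac{16}{\epsilon\alpha^2}\ln\frac{16\Delta}{\alpha^2}\,\ln\frac{4|Q|}\beta .
\end{equation}
\end{theorem}

The reason for accuracy is that an inaccurate word can be extended by one letter to a word of far greater weight. Distinct words have distinct extensions, so the inaccurate words have little weight in total.

\subsection{Answering adaptive queries}\label{sec:online}

Algorithm~\ref{alg:offline} needs its queries in advance. The next theorem removes this restriction.

\begin{theorem}\label{thm:online}
There is an absolute constant $C_0$ such that the following holds. Let $\Lambda=\ln\frac{2M}{\alpha\beta}$, and let $\nu$ be a sampling scheme whose rate satisfies
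\begin{equation}\label{eq:online}
\frac1\rho\ge\frac{C_0\Lambda^{5/2}}{\epsilon\alpha^2}
\sqrt{\ln\frac2\delta\,\Big(\Lambda+\ln\frac{\Delta}{\epsilon\delta}\Big)} .
\end{equation}
Then there is an $(\epsilon,\delta)$-differentially private mechanism that answers $M$ adaptively chosen queries $q:\Omega\to[0,1]$. For every dataset $D$ and every analyst, with probability at least $1-\beta$, every answer is within $\alpha$ of $\nu_D(q)$.
\end{theorem}

The mechanism draws a prior $\pi$ on pairs (dataset, analyst) from a fixed distribution, independently of the data. It then runs Algorithm~\ref{alg:online}. The prior is an internal device, and the guarantees hold in the worst case.

\begin{algorithm}[ht]
\caption{Adaptive release with a prior $\pi$}\label{alg:online}
\begin{algorithmic}[1]
\State Input: $D$; a scheme $\nu$; a prior $\pi$; parameters $G,J,\ell,\gamma,\sigma$ from Appendix~\ref{app:online}
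\State For each dataset $E$, let $P_E=(R\nu_E)^{\otimes\ell}$, a distribution on samples $S\in\Omega^\ell$
\For{each query $q$}
\State Round $q$ down to multiples of $1/G$. Let $\bar q(S)$ be its average over the entries of $S$
\For{$i=1,\dots,G$} \Comment{Each pass is a new round $t$}
\State $\pi_t\gets$ posterior of the dataset, given the rounded queries so far and $Y_1,\dots,Y_{t-1}$
\State Define $\pi_t(E\mid S)\propto\pi_t(E)P_E(S)$ and $f_{t,0}(S)=\mathbf 1[\bar q(S)\ge i/G]$
\State $f_{t,j+1}(S)\gets\sum_E\pi_t(E\mid S)\,P_E(f_{t,j})$ for $j=0,\dots,J$
\State $F_t\gets(2^{j-J}f_{t,j})_{j=0}^{J}$
\State $Y_t\gets P_D(F_t)+\xi_t$, with $\xi_t\sim N(0,\sigma^2I_{J+1})$ \Comment{The only use of $D$}
\State $a_i\gets\mathbf 1[\text{the last coordinate of $Y_t$ is at least }1/2]$
\EndFor
\State Answer $\frac1G\sum_i a_i$
\EndFor
\end{algorithmic}
\end{algorithm}

To see the idea, imagine two observers who hold adjacent samples $S$ and $S'$ and who predict each noisy measurement. Their posteriors are within a factor polynomial in $\ell\Delta$ of each other. Their total squared disagreement is then about $\ln(\ell\Delta)$, however many rounds are played.

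The algorithm is arranged so that this disagreement controls the privacy cost. The function measured at level $j+1$ is the prediction of the measurement at level $j$, so each level pays for the next. Nothing pays for level $0$, but its weight $2^{-J}$ makes it negligible. A reversibility argument shows that level $J$ still answers the original query. Finally, a minimax argument removes the prior from both accuracy and privacy.

\subsection{Private core sets and private evaluation}\label{sec:shapley}

Fix a finite family $\V$ of utilities, a constant $c>0$ and a horizon $m$. Put
\[
B=\ln(2n^2|X|),\qquad L=\ln\frac{16n^2|X||\V|}{\beta},\qquad r=\frac{mBL}{\epsilon n}.
\]
Algorithm~\ref{alg:core} keeps the layered estimator of~\cite{watson}, but feeds it synthetic coalitions.

\begin{algorithm}[ht]
\caption{Private layered core set}\label{alg:core}
\begin{algorithmic}[1]
\State $K\gets\min\{m-1,\lfloor m/r\rfloor\}$. If $K=0$, return the empty core set
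\State $J\gets\lfloor\log_2K\rfloor$ and $\kappa\gets KBL/(\epsilon n)$
\For{$j=0,\dots,J$}
\State $I_j\gets\{k\le K:2^j\le k<2^{j+1}\}$ and $\epsilon_j\gets2^{(j-J)/2}\epsilon/4$
\State $\alpha_j\gets\sqrt\kappa\,\max\{2^{(j-J)/4},1/(J+1)\}$ and $b_j\gets c/(2^j\alpha_j)$
\State $\G_j\gets$ the functions $\omega\mapsto[v_z(\omega_{\le k})]_{b_j}/(2b_j)$ and their squares, for $v\in\V$, $z\in X$, $k\in I_j$
\State $\mu_j\gets$ Algorithm~\ref{alg:offline} on the coalition scheme of order $\max I_j$, with $\G_j$, $\epsilon_j$, $\gamma=\frac1{2n}$
\State $\mathcal S_j\gets\lceil L/\alpha_j^2\rceil$ independent coalitions $\omega_{\le k}$, with $\omega\sim\mu_j$ and $k$ uniform in $I_j$
\EndFor
\State \Return $\mathcal S_0,\dots,\mathcal S_J$
\end{algorithmic}
\end{algorithm}

Anyone who holds the core set can compute, with no further access to $D$,
\begin{equation}\label{eq:estimate}
\hat\sv(z)=\frac1m\Big(v_z(\emptyset)+\sum_{j}\frac{|I_j|}{|\mathcal S_j|}\sum_{C\in\mathcal S_j}[v_z(C)]_{b_j}\Big).
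\end{equation}
The owner of record $i$ uses $\hat\sv(z_i)$ as the estimate of $\sv_i^m$.

\begin{theorem}\label{thm:core}
For every family $\V$, Algorithm~\ref{alg:core} is $\epsilon$-differentially private, and it returns $O(L\ln^3n/\min\{1,r\})$ coalitions. With probability at least $1-\beta$, the following holds simultaneously for all $v\in\V$. Every price $\sv^m(z)$ or $\sv_i^m$ that is $c$-stable in mean square is estimated by~\eqref{eq:estimate} with error at most
\[
\frac cm\big(\ln r+O(1)\big)\quad\text{if }r\ge1,
\qquad\text{and}\qquad
\frac cm\cdot O(\sqrt r)\quad\text{if }r\le1 .
\]
\end{theorem}

For Shapley values we take $m=n$, and then $r=BL/\epsilon$. The error is a vanishing fraction of the range $c\ln n/n$ whenever $BL/\epsilon=n^{o(1)}$. For a horizon $m\ll n$, the error is $c/m$ times $\sqrt{m/(\epsilon n)}$, up to logarithmic factors.

The adaptive mechanism needs no list of learners. A \emph{valuation query} is a triple $(v,c,z)$.

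\begin{theorem}\label{thm:service}
There is an $(\epsilon,\delta)$-differentially private mechanism that answers $M$ adaptively chosen valuation queries. With probability at least $1-\beta$, every query in which $v$ is uniformly $c$-stable receives an answer within
\[
\frac cn\Big(\ln\frac1\epsilon+6\ln\ln\frac{2nM|X|}{\epsilon\delta\beta}+O(1)\Big)
\]
of $\sv^n(z)$. If $z=z_i$, the answer is within the same bound of the Shapley value $\sv_i^n$.
\end{theorem}

\subsection{Lower bounds}\label{sec:lower}

The following bounds apply to every mechanism, whatever its running time or the form of its output.

\begin{theorem}\label{thm:lower}
Let $d\ge9$ be an integer, and let $|X|\ge2^d$. There are a uniformly $c$-stable utility and a set $Z\subseteq X$ with $|Z|\le2^d$ that have the following property. Suppose that on every dataset, with probability at least $9/10$, a mechanism estimates all the prices $\sv^n(z)$, $z\in Z$, within $\mathrm{err}$.
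\begin{enumerate}
\item[(a)] If the mechanism is $\epsilon$-differentially private and $n\ge d^2/\epsilon$, then $\mathrm{err}\ge\frac cn\big(\ln\frac{d^2}\epsilon-8\big)$.
\item[(b)] If it is $(\epsilon,\epsilon/20)$-differentially private and $n\ge d/\epsilon$, then $\mathrm{err}\ge\frac cn\big(\ln\frac{d}\epsilon-6\big)$.
\end{enumerate}
\end{theorem}

Combine part (a), for $d=\lfloor\log_2|X|\rfloor$, with Theorem~\ref{thm:core}, for $m=n$, $|\V|=1$ and $\beta=1/10$. This gives the exact leading term.

\begin{corollary}
Let $|X|\ge\max\{n,512\}$ and $n\ge(\log_2|X|)^2/\epsilon$. Consider $\epsilon$-differentially private mechanisms that estimate $\sv^n(z)$ for all $z\in X$. In the worst case over uniformly $c$-stable utilities and datasets, the smallest maximum error attainable with probability $9/10$ is
\[
\frac cn\Big(\ln\frac{\ln^2|X|}\epsilon\pm O(1)\Big).
\]
\end{corollary}

Part (b) applies to a service, with $d=\lfloor\log_2\min\{|X|,M\}\rfloor$. It shows that Theorem~\ref{thm:service} is asymptotically optimal up to a constant factor when $\ln\frac{2nM|X|}{\epsilon\delta\beta}$ is polynomial in $d$. Both lower bounds use prices of points outside the dataset. They make no claim about mechanisms that only tell each existing owner their own value.

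\subsection{Properties and other observations}\label{sec:properties}

\myparagraph{Learners chosen after publication.} The family $\V$ may contain all utilities that have a $b$-bit description in some fixed encoding of learners and validation sets. At $m=n$, the error then grows only with $\ln b$. The guarantee is simultaneous, so a user may choose a learner and a point after seeing the core set.

\myparagraph{Axioms.} The estimate~\eqref{eq:estimate} has no added noise term. A point whose marginal contributions all vanish gets price exactly zero, and interchangeable points get exactly equal prices. No clipping occurs for uniformly $c$-stable utilities, so on these the estimate is linear in $v$. The prices need not sum exactly to $v(D)-v(\emptyset)$.

\myparagraph{Computation.} At $m=n$, one price costs $O(L\ln^3n)$ utility evaluations on the core set. Building the core set by Algorithm~\ref{alg:offline} is not efficient. For general queries, private synthetic data is hard to generate under standard cryptographic assumptions, already for coalitions of size one~\cite{uv}. The distribution over priors in Theorem~\ref{thm:online} comes from an existence argument, and we give no efficient way to find it.

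\myparagraph{Per-attribute privacy.} Let a dataset consist of $n$ rows in $\{0,1\}^d$, and let neighbours differ in one bit. A uniformly random row is a sampling scheme on the hypercube, with $\Delta=d$ and $\rho=1/n$. By~\eqref{eq:offline},
\[
n=O\Big(\frac{\ln(2d/\alpha)\,\ln(2|Q|/\beta)}{\epsilon\alpha^2}\Big)
\]
rows suffice for maximum error $\alpha$ on \emph{any} workload $Q$, even if every query reads every attribute. The corresponding bound for whole rows is linear in $d$. Theorem~\ref{thm:online} gives an adaptive version. Both statements extend to any connected policy graph~\cite{blowfish}, with its degree in place of $d$.

\section{Related Work}\label{sec:related}

\textbf{Private data valuation.} The layered decomposition and its use with stability are from Watson et al.~\cite{watson}, with further non-private results in~\cite{watson2}. Wang et al.~\cite{tknn} release the values of all records under joint differential privacy for a threshold nearest-neighbour utility, using its closed form. Fu, Wang and Chandrasekaran~\cite{fu} survey the area. They point out that guarantees for individual owners do not generally permit central release. Recent work also treats valuation under local privacy~\cite{ldp} and private assessment of data sharing~\cite{combine}. We know of no published result that gives the optimal error of a public price list, or that supports exponentially many adaptive valuation queries with error $o(c\ln n/n)$ for general stable learners.

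\textbf{Private query release.} Blum, Ligett and Roth~\cite{blr} showed that exponentially many averages can be released, and Hardt and Rothblum~\cite{hr} handled adaptive queries. Fitzsimons~\cite{fitz} obtained the optimal rate under pure privacy by modifying a distribution on multiplicative weights transcripts; see also Zou~\cite{zou}. On the complete graph, \eqref{eq:offline} recovers that rate with $\ln(|\Omega|/\alpha)$ in place of $\ln|\Omega|$, and we do not claim this case as new. The lower bounds of~\cite{hardt,buv} for the complete graph show that the factors $\ln\Delta$ and $\sqrt{\ln\Delta}$ cannot be improved in general. Feldman and Steinke~\cite{fs} apply private multiplicative weights to disjoint blocks of $k$ records and obtain a $k^{3/2}$ dependence. Their goal is generalisation to a population, which Theorem~\ref{thm:online} does not address.

Ghazi et al.~\cite{partial} study per-attribute privacy. Their multiplicative weights bound controls the average error over queries with disjoint attributes, and they ask for a maximum-error bound. For $w$-way conjunctions they need $O(w^{3/2}\ln d/(\epsilon\alpha^2))$ rows. At constant confidence, our maximum-error bound needs $O(w\ln d\,\ln(d/\alpha)/(\epsilon\alpha^2))$.

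\textbf{Techniques.} Algorithm~\ref{alg:offline} is an exponential mechanism~\cite{mt} with a two-part code as its score~\cite{bc}. Its linear update and second-order analysis follow~\cite{cms}, and mixing after each update follows~\cite{hw}. Pairing Lipschitz log-densities with transport distance appears in~\cite{pw}. Curators that answer by posterior means were studied by Elder~\cite{elder}. We also use the forward and backward martingale decomposition for reversible chains~\cite{npss}, and accounting for adaptively chosen sensitivities as in~\cite{fz}. The lower bounds use packing~\cite{ht} and reconstruction~\cite{dn}.

\section{Conclusion}

One private release can price every point for a large family of stable learners, and we have determined its best possible error up to an additive $O(c/n)$. An interactive service can also accept learners that were not known in advance. Both are possible because private query release depends on the degree of the underlying graph and not on its size.

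The results are asymptotic, and we have not optimised the constants. The main open problem is to find efficient versions for natural learners. It also remains to determine the leading constant under approximate privacy, and to find a purely private counterpart of Theorem~\ref{thm:online}.

\myparagraph{Social impact.} A public core set lets people learn the price of their data without showing it to anyone. It also lets them search for records with high prices and fabricate such records, which differential privacy does not prevent. The curator must still be trusted. Our valuation results protect whole records, whereas per-attribute privacy is weaker and should not be presented as protecting a whole person.

\appendix

\section{Proof of Lemma~\ref{lem:smooth}}

The definition gives $R\mu=(1-\gamma)\mu+\gamma(R\mu)\Pi$. The first term gives (i). The second gives $R\mu(\omega')\ge(\gamma/\Delta)R\mu(\omega)$ for adjacent $\omega,\omega'$. Since $\Omega$ is connected, this proves (ii).

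For (iii), draw $(\omega,\omega')$ from the given coupling. Independently draw $j$ with probability $(1-\gamma)\gamma^j$, and note that $\E j\le1$. Run $j$ steps of the walk from both points, using the same steps if $\omega=\omega'$. The expected final distance is at most $\rho+2\Pr[\omega\ne\omega']\le3\rho$. \qed

\section{Proof of Theorem~\ref{thm:offline}}

There are $(2|\G|)^l$ words of length $l$, and $-\infty<\ln\mu_y\le0$. Hence $0<\sum_yw_D(y)\le2$, and the algorithm is well defined.

\emph{Privacy.} Each $\mu_y$ is defined without reference to $D$, and $\ln\mu_y$ is $\ln(\Delta/\gamma)$-Lipschitz. For neighbours, the coupling gives
\[
|\nu_D(\ln\mu_y)-\nu_{D'}(\ln\mu_y)|\le\rho\ln(\Delta/\gamma).
\]
So every weight changes by a factor of at most $e^{\epsilon/2}$, and so does their sum.

\emph{Accuracy.} Call a word $y$ bad if some letter $h$ has $\nu_D(h)-\mu_y(h)>\nu_D(h^2)+\tau$. Fix one such letter $h=h(y)$ for each bad word. We use $\ln(1-\gamma)\ge-2\gamma$, and $x-x^2\le\ln(1+x)\le x$ for $|x|\le\frac12$. By Lemma~\ref{lem:smooth}(i),
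\begin{align*}
\nu_D(\ln\mu_{yh})-\nu_D(\ln\mu_y)
&\ge\ln(1-\gamma)+\nu_D(\ln(1+h))-\ln(1+\mu_y(h))\\
&\ge-2\gamma+\nu_D(h)-\nu_D(h^2)-\mu_y(h)\\
&>\tau-2\gamma=\frac1\theta\ln\frac{4|\G|}\beta .
\end{align*}
Therefore $w_D(yh)\ge w_D(y)/\beta$. The map $y\mapsto yh(y)$ is injective, because deleting the last letter recovers $y$. It follows that
\[
\sum_{y\text{ bad}}w_D(y)\le\beta\sum_{y\text{ bad}}w_D(yh(y))\le\beta\sum_yw_D(y).
\]
Both $g$ and $-g$ are letters, so the first claim follows.

For the second claim, take $\G=\{\alpha q/2:q\in Q\}$ and $\gamma=\alpha^2/16$. Condition~\eqref{eq:offline} gives $\tau\le\alpha^2/4$. Hence $|\mu(q)-\nu_D(q)|\le\alpha/2+2\tau/\alpha\le\alpha$. \qed

\section{Proof of Theorem~\ref{thm:online}}\label{app:online}

\myparagraph{Parameters.} The algorithm uses
\begin{gather*}
G=\lceil4/\alpha\rceil,\qquad T=MG,\qquad J=\lceil\log_4T\rceil,\qquad\Lambda_0=\ln(144T/\beta),\\
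\ell=\lceil2G^2(J+1)\Lambda_0\rceil,\qquad\gamma=\frac1{2\ell},\qquad\sigma^2=\frac1{32\Lambda_0}.
\end{gather*}
There are $T$ rounds. The analysis also uses
\[
B_0=\ln(2\ell\Delta),\qquad u=\frac{\sigma\epsilon}{\sqrt{8\ln(2/\delta)}},\qquad
\eta=\frac{\delta u}{32\sqrt T},\qquad\Gamma=16B_0+8\ln\frac1\eta .
\]
We have $\ell=O(\Lambda^2/\alpha^2)$, $1/u=O(\sqrt{\Lambda\ln(2/\delta)}/\epsilon)$ and $\Gamma=O(\Lambda+\ln\frac\Delta{\epsilon\delta})$. For large enough $C_0$, condition~\eqref{eq:online} therefore gives
\begin{equation}\label{eq:budget}
3\ell\rho\sqrt{5\Gamma}\le u/2 .
\end{equation}
Give $\Omega^\ell$ the sum of the coordinate distances. This is the distance in a graph of degree at most $\ell\Delta$. By Lemma~\ref{lem:smooth}, each $\ln P_E$ is $B_0$-Lipschitz, and $E\mapsto P_E$ has rate $3\ell\rho$.

\myparagraph{Priors.} By conditioning on its coins, we may assume that the analyst is deterministic. The rounded queries and the answers lie in finite sets. So, as seen by the algorithm, there are finitely many analysts. Let $\Theta$ be the finite set of all pairs (dataset, analyst), and let $\pi$ be a prior with full support on $\Theta$.

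The \emph{history} at round $t$ consists of $Y_1,\dots,Y_{t-1}$ and the rounded queries, including the current one. The posterior weight of a pair $(E,A)$ is the product of three factors: $\pi(E,A)$, the indicator that $A$ asks these queries in response to the answers given, and the Gaussian densities of $Y_s-P_E(F_s)$ for $s<t$. By induction, $\pi_t$ and $F_t$ are well defined functions of $\pi$ and the history alone. In Steps 1 to 3, the true pair is drawn from $\pi$.

\myparagraph{Step 1: accuracy under the prior.} Condition on the history at round $t$. Let $q$ be the rounded query, let $i/G$ be the threshold, and put $\psi(E)=(R\nu_E)(q)$. Consider the Markov chain $D_0,S_0,D_1,S_1,\dots,D_J,S_J$ given by
\[
D_0=D\sim\pi_t,\qquad S_j\sim P_{D_j},\qquad D_{j+1}\sim\pi_t(\cdot\mid S_j).
\]
By the recursion in the algorithm, $P_D(f_{t,J})=\Pr[\bar q(S_J)\ge i/G\mid D_0=D]$. By Bayes' rule, every $D_j$ has law $\pi_t$, and $(D_{j+1},S_j)$ has the same law as $(D_j,S_j)$. Write
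\[
\bar q(S_J)-\psi(D_0)=\sum_{j=0}^{J}\big(\bar q(S_j)-\psi(D_j)\big)-\sum_{j=0}^{J-1}\big(\bar q(S_j)-\psi(D_{j+1})\big).
\]
Given $D_j$ and everything before it, $S_j$ has law $P_{D_j}$. Given $D_{j+1}$ and everything after it, $S_j$ has law $P_{D_{j+1}}$. So the first sum is a martingale in forward time, and the second is a martingale in backward time.

Conditionally, each increment is a centred average of $\ell$ independent variables in $[0,1]$. Its moment generating function at $\lambda$ is at most $e^{\lambda^2/(8\ell)}$, by Hoeffding's lemma. Bounding each sum by $1/(2G)$ gives
\[
\Pr\big[|\bar q(S_J)-\psi(D_0)|>1/G\big]\le4\exp\Big(-\frac{\ell}{2G^2(J+1)}\Big)\le4e^{-\Lambda_0}.
\]
By Markov's inequality, the same probability conditional on $D_0$ is at most $1/4$, except with probability $16e^{-\Lambda_0}$. The last coordinate of $\xi_t$ has absolute value below $1/4$, except with probability $2e^{-\Lambda_0}$. Outside these two events, $a_i=1$ if $\psi(D)\ge(i+1)/G$, and $a_i=0$ if $\psi(D)<(i-1)/G$.

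A union bound over all rounds costs $18Te^{-\Lambda_0}=\beta/8$. If no round fails, every answer is within $2/G$ of its $\psi(D)$. Rounding adds at most $1/G$, and smoothing adds at most $\gamma\le1/G$. Call a run \emph{accurate} if every answer is within $3/G$ of the mean of its rounded query under $\nu_D$. In an accurate run all errors are at most $4/G\le\alpha$, and
\begin{equation}\label{eq:acc}
\Pr[\text{the run is not accurate}]\le\beta/8 .
\end{equation}

\myparagraph{Step 2: nearby samples make similar predictions.} For the analysis only, draw $S\sim P_D$, independently of the interaction given the pair $(D,A)$. Let $\mathbb P_S$ be the law of the pair and the interaction, conditional on $S$. Under $\mathbb P_S$, the pair has probability proportional to $\pi(D,A)P_D(S)$. Given the pair, the interaction has the same law for every $S$. The Lipschitz bound therefore gives
\begin{equation}\label{eq:ratio}
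\mathbb P_S\le e^{2B_0\dist(S,S')}\,\mathbb P_{S'}\qquad\text{for all }S,S'\in\Omega^\ell .
\end{equation}
Under $\mathbb P_S$ and given the history at round $t$, the dataset has law $\pi_t(\cdot\mid S)$. So the conditional mean of $Y_t$ is
\[
p_t(S)=\big(2^{j-J}f_{t,j+1}(S)\big)_{j=0}^J .
\]
The vector $P_D(F_t)$ lies in a fixed box of diameter at most $\sqrt{4/3}$. For any vector $w$ determined by the history, Hoeffding's lemma gives
\begin{equation}\label{eq:subg}
\E_S\big[e^{\langle w,Y_t-p_t(S)\rangle}\mid\text{history}\big]
\le e^{\|w\|^2/6+\sigma^2\|w\|^2/2}\le e^{\|w\|^2/2}.
\end{equation}
Fix $S,S'$ at distance $s\ge1$. Put $w_t=p_t(S)-p_t(S')$ and $W=W(S,S')=\sum_t\|w_t\|^2$. Define
\[
U=\exp\Big(-\frac12\sum_t\langle w_t,Y_t-p_t(S)\rangle-\frac W8\Big),\qquad
U'=\exp\Big(\frac12\sum_t\langle w_t,Y_t-p_t(S')\rangle-\frac W8\Big).
\]
Iterating~\eqref{eq:subg} gives $\E_SU\le1$ and $\E_{S'}U'\le1$. By~\eqref{eq:ratio}, $\E_SU'\le e^{2B_0s}$. Since $UU'=e^{W/4}$, the Cauchy--Schwarz inequality gives $\E_Se^{W/8}\le e^{B_0s}$. Hence
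\[
\mathbb P_S[W>\Gamma s]\le(\eta e^{-B_0})^s .
\]
For a completed interaction, call $S$ \emph{good} if $W(S,S')\le\Gamma\dist(S,S')$ for all $S'$, and \emph{bad} otherwise. At most $(\ell\Delta)^s=(e^{B_0}/2)^s$ samples lie at distance $s$ from $S$. So
\[
\mathbb P_S[S\text{ is bad}]\le\sum_{s\ge1}(\eta/2)^s\le\eta .
\]
Averaging over $S$ gives $\E[P_D(\text{bad})]\le\eta$. By Markov's inequality, with probability at least $1-\delta/8$ over the pair and the interaction,
\begin{equation}\label{eq:bad}
P_D(\text{bad})\le\frac{u}{4\sqrt T}.
\end{equation}

\myparagraph{Step 3: total sensitivity under the prior.} Let $F=(F_1,\dots,F_T)$. For $j<J$, coordinate $j+1$ of $F_t$ is twice coordinate $j$ of $p_t$. Coordinate $0$ of $F_t$ lies in $[0,2^{-J}]$. So, for good $S$ and any $S'\ne S$,
\[
\|F(S)-F(S')\|^2\le T4^{-J}+4W(S,S')\le5\Gamma\dist(S,S')^2 .
\]
For arbitrary $S,S'$ we have $\|F(S)-F(S')\|\le2\sqrt T$. Let $D'$ be any neighbour of $D$, and couple $P_D$ with $P_{D'}$ at expected distance at most $3\ell\rho$. When~\eqref{eq:bad} holds, the triangle inequality and~\eqref{eq:budget} give
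\begin{equation}\label{eq:sens}
\|P_D(F)-P_{D'}(F)\|\le3\ell\rho\sqrt{5\Gamma}+2\sqrt T\,P_D(\text{bad})\le u .
\end{equation}
Call a run \emph{insensitive} if $\|P_D(F)-P_{D'}(F)\|\le u$ for all neighbours $D'$ of $D$. We have shown that this fails with probability at most $\delta/8$.

\myparagraph{Step 4: removing the prior.} For a fixed pair $\vartheta\in\Theta$, run the algorithm with prior $\pi$ on $\vartheta$, and set
\[
\Phi_\pi(\vartheta)=\frac1\beta\Pr[\text{not accurate}]+\frac1\delta\Pr[\text{not insensitive}].
\]
By~\eqref{eq:acc} and Step 3, $\langle\pi,\Phi_\pi\rangle\le1/4$ for every $\pi$ with full support. We claim that some finite convex combination of the vectors $\Phi_\pi\in\mathbb R^\Theta$ has all its coordinates below $1/2$.

Suppose not. Then their convex hull can be separated from the open convex set $(-\infty,1/2)^\Theta$. The separating vector is nonnegative. So there is a probability vector $p$ with $\langle p,\Phi_\pi\rangle\ge1/2$ for every $\pi$ with full support. Take $\pi=\frac23p+\frac13\cdot\text{uniform}$. Since $\Phi_\pi\ge0$, we get $\langle\pi,\Phi_\pi\rangle\ge1/3$, which is a contradiction.

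The final mechanism draws $\pi$ according to this convex combination. For \emph{every} dataset and analyst, its run is accurate except with probability $\beta/2$, and insensitive except with probability $\delta/2$. This proves the accuracy claim.

\myparagraph{Step 5: privacy.} Fix an analyst and neighbours $D,D'$. The analyst's view is a function of $(\pi,Y_1,\dots,Y_T)$. Let $d_t=P_D(F_t)-P_{D'}(F_t)$, which is determined by $\pi$ and the history. Under $D$, the log-likelihood ratio of $(\pi,Y_1,\dots,Y_T)$ between $D$ and $D'$ is $N+V/2$, where
\[
N=\sum_t\frac{\langle\xi_t,d_t\rangle}{\sigma^2},\qquad V=\sum_t\frac{\|d_t\|^2}{\sigma^2}.
\]
In an insensitive run, $V\le V_0:=\epsilon^2/(8\ln(2/\delta))\le\epsilon$. Each $\xi_t$ is fresh Gaussian noise, so $\E e^{\lambda N-\lambda^2V/2}=1$ for every $\lambda$. Taking $\lambda=\epsilon/(2V_0)$ gives
\[
\Pr[N>\epsilon/2\text{ and }V\le V_0]\le e^{-\epsilon^2/(8V_0)}=\delta/2 .
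\]
Together with Step 4, this shows that the log-likelihood ratio exceeds $\epsilon$ with probability at most $\delta$. That implies $(\epsilon,\delta)$-differential privacy. \qed

\section{Proof of Theorem~\ref{thm:core}}

Layer $0$ is computed exactly. For a price that is stable in mean square, layer $k\ge1$ has absolute value at most $c/k$. If $K=0$, then $r>m$, and the error is at most $\frac cm(1+\ln m)$, as required. Assume from now on that $K\ge1$.

Privacy follows by composition, because $\sum_j\epsilon_j\le\frac\epsilon4(1-2^{-1/2})^{-1}<\epsilon$. We have $\frac12\min\{1,r\}\le\kappa\le\min\{1,r\}$ and $\alpha_j^2\ge\kappa/(J+1)^2$. These give the bound on the number of coalitions.

\emph{The good event.} Let $K_j=\max I_j$, so that $K_j\le2^{j+1-J}K$. Since $\kappa\ge K/n$ and $\alpha_j^2\ge2^{(j-J)/2}\kappa$, we have $1/n\le\alpha_j^2$ and $K_j/n\le2\alpha_j^2$. Apply Theorem~\ref{thm:offline} to block $j$, with $\Delta=n|X|$, with $|\G_j|\le2n|X||\V|$, and with failure probability $\beta/(2n)$. Its parameter $\tau$ is at most
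\[
\frac1n+\frac{2K_jBL}{n\epsilon_j}\le\frac1n+16\cdot2^{(j-J)/2}\kappa\le17\alpha_j^2 .
\]
For given $j,v,z$, write $g_k(\omega)=[v_z(\omega_{\le k})]_{b_j}/(2b_j)$. Let $Y=g_k(\omega)$ for $k$ uniform in $I_j$ and $\omega\sim\mu_j$. Let $\hat Y$ be the average of the $|\mathcal S_j|$ copies of $Y$ in the core set. Given $\mu_j$, we have $\E e^{\pm Y}\le\exp(\pm\E Y+\E Y^2)$. So, except with probability $2e^{-L}$,
\begin{equation}\label{eq:sample}
|\hat Y-\E Y|\le\E Y^2+L/|\mathcal S_j|\le\E Y^2+\alpha_j^2 .
\end{equation}
There are at most $n$ blocks. With probability at least $1-\beta$, the conclusion of Theorem~\ref{thm:offline} and inequality~\eqref{eq:sample} hold for all $j,v,z$. Assume that they do.

\emph{One block.} Fix a price that is stable in mean square. Let $\nu$ be the coalition scheme of order $K_j$ at $D$. Let $\nu'$ be the law of the tuple in the definition of the price. Either $\nu'=\nu$, or $\nu'$ is obtained by conditioning the sampled indices to avoid $i$. In both cases, the total variation distance between $\nu$ and $\nu'$ is at most $K_j/n\le2\alpha_j^2$.

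For $k\in I_j$, stability gives $\nu'(g_k^2)\le c^2/(4^{j+1}b_j^2)=\alpha_j^2/4$. Since $0\le g_k^2\le\frac14$, it follows that $\nu(g_k^2)\le\alpha_j^2$. We now bound four errors, in units of $2b_j$.
\begin{itemize}
\item Clipping costs at most $\alpha_j^2/8$ under $\nu'$, because $|x-[x]_b|\le x^2/(4b)$.
\item Passing from $\nu'$ to $\nu$ costs at most $2\alpha_j^2$.
\item Passing from $\nu$ to $\mu_j$ costs at most $\nu(g_k^2)+\tau\le18\alpha_j^2$.
\item Since $g_k^2\in\G_j$, we have $\mu_j(g_k^2)\le\nu(g_k^2)+\nu(g_k^4)+\tau\le19\alpha_j^2$. By~\eqref{eq:sample}, sampling costs at most $20\alpha_j^2$.
\end{itemize}
So the sum of the layers in $I_j$ is estimated within $2b_j|I_j|\cdot41\alpha_j^2\le82c\,\alpha_j$.

\emph{All layers.} We have $\sum_j\alpha_j\le\sqrt\kappa\,\big(1+(1-2^{-1/4})^{-1}\big)\le8\sqrt\kappa$. So the layers up to $K$ contribute error $O(c\sqrt\kappa/m)$. If $K=m-1$, which is the case when $r\le1$, no other layers remain. Otherwise $r>1$ and $K\ge m/(2r)$. The omitted layers then contribute at most $\frac cm\ln(m/K)\le\frac cm\ln(2r)$. \qed

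\section{Proof of Theorem~\ref{thm:service}}

Put $H=1+\ln n$, $\alpha=1/H$, $\Delta=n|X|$ and $\Lambda_*=\ln\frac{2nM|X|}{\epsilon\delta\beta}$. The right side of~\eqref{eq:online} is at most $C_1\Lambda_*^6/\epsilon$, for an absolute constant $C_1\ge2$. Let $K=\lfloor\epsilon n/(C_1\Lambda_*^6)\rfloor$, so that $K<n$.

If $K=0$, answer $v_z(\emptyset)/n$. Otherwise, apply Theorem~\ref{thm:online} to the coalition scheme of order $K$. On receiving $(v,c,z)$, submit the query
\[
q(\omega)=\frac12+\frac1{2cH}\sum_{k=1}^K[v_z(\omega_{\le k})]_{c/k}\in[0,1].
\]
If the reply is $a$, answer $\frac1n\big(v_z(\emptyset)+cH(2a-1)\big)$. Privacy follows from Theorem~\ref{thm:online}, whether or not $v$ is stable.

If $v$ is uniformly $c$-stable, no clipping occurs. The layers up to $K$ contribute error at most $2cH\alpha/n=2c/n$. The remaining layers contribute at most
\[
\frac cn\Big(1+\ln\frac n{K+1}\Big)\le\frac cn\Big(1+\ln\frac{C_1\Lambda_*^6}\epsilon\Big).
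\]
Finally, conditioning $C_k$ to avoid index $i$ changes layer $k$ by at most $\frac kn\cdot\frac{2c}k$. Hence $|\sv_i^n-\sv^n(z_i)|\le2c/n$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

\myparagraph{The utility.} Let $s=2\lfloor(d-1)/4\rfloor$. Then $s$ is even, $s\ge\max\{4,d/4\}$ and $2s+1\le d$. Designate $s2^s$ elements of $X$ as \emph{items} $(j,a)\in\{1,\dots,s\}\times\mathbb F_2^s$. Designate $4^s$ others as \emph{probes} $(u,y)\in\mathbb F_2^s\times\mathbb F_2^s$. At least one element is left, and all remaining elements are \emph{blanks}. Let $Z$ be the set of probes. The probe $(u,y)$ \emph{flags} the item $(j,a)$ if $\langle u,a\rangle\ne y_j$.

Set $v(C)=0$ unless $C$ contains exactly one probe $z$, counted with multiplicity. In that case, let $N_z(C)$ be the number of items in $C$ that $z$ flags, and set
\[
v(C)=\frac c{|C|}\big(1-\min\{2,N_z(C)\}\big).
\]
Always $|v(C)|\le c/|C|$. When a probe is added to a coalition, the old or the new utility is zero. When another point is added, $N_z$ changes by at most one, so the old and new utilities do not have opposite signs. Thus $v$ is uniformly $c$-stable.

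\myparagraph{Prices of probes.} Let $D$ contain no probes, and let $z$ flag $f$ of its entries. With $H_n=\sum_{k=1}^n1/k$,
\[
\sv^n(z)=\frac cn\Big(H_n-\sum_{k=0}^{n-1}\frac{\E\min\{2,N_z(C_k)\}}{k+1}\Big).
\]
This equals $cH_n/n$ when $f=0$. For $f\ge2$, take the $C_k$ to be the prefixes of a random ordering of $D$. Let $T$ be the position of the second flagged entry. Then $\E T=2(n+1)/(f+1)$, so $\E T+1\le3(n+1)/(f+1)$. By Jensen's inequality, the sum above is at least
\[
2\,\E\sum_{k=T}^{n-1}\frac1{k+1}\ge2\,\E\ln\frac{n+1}{T+1}\ge2\ln\frac{f+1}3 .
\]
The sum is also nonnegative when $f=1$. So for every $f\ge1$,
\begin{equation}\label{eq:gap}
\sv^n(z)<\frac cn\Big(H_n-2\ln\frac f3\Big).
\end{equation}
For $x=(x_1,\dots,x_s)\in(\mathbb F_2^s)^s$ and an integer $t\le n/s$, let $D_x$ contain $t$ copies of each item $(j,x_j)$, in fixed positions, followed by $n-st$ copies of one blank.

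\myparagraph{Part (a).} Let $t=\lfloor s/(4\epsilon)\rfloor$. Then $t\ge s/(8\epsilon)$ and $st\le n$. Identify $\mathbb F_2^s$ with the field of order $2^s$. Let $x$ range over the evaluations, at $s$ distinct points, of the polynomials of degree less than $s/2$. There are $2^{s^2/2}$ such words, and any two differ in at least $s/2$ positions.

Take distinct words $x,x'$. A random $u$ has $\langle u,x_j\rangle\ne\langle u,x'_j\rangle$ with probability $1/2$ at each position where they differ. So some $u$ separates at least $s/4$ positions. Put $y_j=\langle u,x_j\rangle$. The probe $(u,y)$ flags no entry of $D_x$ and at least $st/4$ entries of $D_{x'}$.

Suppose that $\mathrm{err}\le\frac cn\ln(st/12)$. By~\eqref{eq:gap}, the sets of outputs that are accurate for the different $D_x$ are pairwise disjoint. Any two of these datasets differ in at most $st$ records. Running the mechanism on one of them therefore gives
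\[
1\ge2^{s^2/2}\cdot\tfrac9{10}\,e^{-\epsilon st}\ge\tfrac9{10}\exp\Big(\big(\tfrac{\ln2}2-\tfrac14\big)s^2\Big)>1,
\]
which is a contradiction. Since $st/12\ge d^2/(1536\epsilon)$ and $\ln1536<8$, part (a) follows.

\myparagraph{Part (b).} Let $t=\lfloor1/\epsilon\rfloor$, so that $st\le n$. Let $e_1$ be the first basis vector of $\mathbb F_2^s$. Draw $b\in\{0,1\}^s$ uniformly, and put $x_j=b_je_1$. The probe $(e_1,y)$ flags $t$ entries of $D_x$ for each position where $y$ and $b$ differ. Let $\hat b$ be a vector $y$ for which this probe has the highest estimated price.

Suppose that $\mathrm{err}\le\frac cn\ln(st/30)$. When the estimates are accurate, \eqref{eq:gap} shows that $\hat b$ differs from $b$ in fewer than $s/10$ positions. So the expected fraction of wrong bits is at most $\frac1{10}+\frac1{10}=\frac15$.

On the other hand, flipping $b_j$ changes $t$ records. The two output laws satisfy the privacy inequality with parameters $(1,e/20)$. Fix the other bits, and let $p_0,p_1$ be the probabilities that $\hat b_j$ is wrong when $b_j=0$ and when $b_j=1$. Then $1-p_1\le ep_0+e/20$ and $1-p_0\le ep_1+e/20$. Adding these gives
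\[
\frac{p_0+p_1}2\ge\frac{1-e/20}{1+e}>\frac15,
\]
which is a contradiction. Since $st/30\ge d/(240\epsilon)$ and $\ln240<6$, part (b) follows. \qed

\end{document}
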